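# Crowding or Monoculture? Optimal Transport Solves Sharp LLM Leaderboards with Shared Separable Production

Claude

*Autonomous unpublished manuscript*

## Abstract

Large language models (LLMs) on head-to-head leaderboards are moving closer in overall performance while keeping different strengths. We ask whether competition alone can produce this pattern. We study the leaderboard game of Raman, Fang, and Chen (2026) without the curvature condition that guarantees a pure equilibrium. Our main result solves the game when developers share a separable production function and comparisons become sharp. For any number of developers, any positive category weights, and any smooth cost with positive marginal cost, every limit of equilibria is an optimal coupling of uniform distributions, reweighted by marginal cost. In this limit, monoculture and complete crowding exclude each other. Strictly concave costs give monoculture. Strictly convex costs give models that tie overall and differ in every category, provided that no category carries more than half of the weight. We extend the formula to large populations with unequal costs. At every noise level, we also bound performance gaps under shared separable production and strictly convex costs. For identical developers with regular, possibly nonseparable production, we prove that equilibrium category scores have a unique distribution.

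## 1 Introduction

Head-to-head leaderboards reward a model for beating its rivals, so the value of an investment depends on what other developers build. Raman et al. (2026) model this as a contest in which developers spread costly investment across capabilities. They distinguish two kinds of convergence. Under *monoculture*, models have similar capability profiles, and under *crowding*, they have similar overall performance. In LM Arena data, they find a crowded frontier whose models still have distinct strengths.

This raises the question of why one kind of convergence should occur without the other. In their equilibrium analysis, similar developers build similar models, and differentiation comes from comparative advantage. Their catch-up theorem closes the gap in every category, which also erases differences in profile. Moreover, their analysis concerns pure equilibria, which can fail to exist when investment is effective relative to evaluation noise.

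In this work, we study all mixed equilibria. When developers share a separable technology and comparisons become sharp, we show that the equilibrium problem reduces to a one-parameter family of linear programs. Each program couples uniform distributions, one per category, so as to minimize expected cost. The solution shows that competition creates a fixed amount of variation among models. The cost function and the category weights decide whether it appears in overall performance or in capability profiles.

Our paper builds on Colonel Blotto games, optimal transport, and uniqueness results for noisy contests. Couplings of uniform distributions solve Blotto games with fixed budgets (Gross and Wagner, 1950; Laslier, 2002), and Kim et al. (2023) treat general costs in a one-dimensional contest with free risk taking. To our knowledge, the multi-category contest with a general cost of total investment has not been solved before, even without noise.

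We make three contributions.

1. **A solution for general costs.** For shared separable production, we characterize the sharp limit of every equilibrium (Theorem 3). This gives conditions for monoculture and for crowding that are necessary and, up to ties, sufficient. It also shows when a crowded frontier of specialists forms above a tail of generalists. The formula extends to large populations with finitely many cost types (Theorem 4).
2. **Crowding at every noise level.** With identical separable production and strictly convex costs, the win rates of any two equilibrium models against the field differ by at most the largest category weight (Theorem 2). This requires no diminishing returns in production and no catch-up assumption.
3. **Uniqueness without curvature.** For identical developers with an invertible production Jacobian and interior best responses, every equilibrium has the same score distribution in each category. For heterogeneous developers, this holds at the population level up to an error of order $N^{-1/2}$, where $N$ is the number of developers (Theorem 1).

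## 2 Model and Preliminaries

We use the game of Raman et al. (2026). There are $N\ge2$ developers and $K\ge2$ categories, with weights $w_k>0$ that sum to one. Let $w_{\max}=\max_k w_k$. Developer $i$ invests $\mathbf x_i\in\mathbb R_+^K$, obtains capabilities $F_i(\mathbf x_i)$, and receives

$$
u_i(\mathbf x)=\frac1{N-1}\sum_{i'\ne i}\sum_k w_k\,\sigma\big(F_i(\mathbf x_i)_k-F_{i'}(\mathbf x_{i'})_k\big)-c(\|\mathbf x_i\|_1).
$$

Here $\sigma(t)=1/(1+e^{-t})$ and each $F_i$ is continuous. Throughout, a cost function is continuous and unbounded, satisfies $c(0)=0$, and has a continuous positive derivative on $(0,\infty)$. It need not be convex or concave. We write $\bar s=c^{-1}(1)$. An equilibrium is a Nash equilibrium in mixed strategies, which need not be symmetric.

**Shared technology.** Outside Section 3, production takes the form

$$
F_i(\mathbf x)_k=\tau f_k(x_k/a_{i,k}),\qquad 1\le a_{i,k}\le1+\epsilon. \tag{1}
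$$

Each $f_k$ is continuous and strictly increasing, with $f_k(0)=0$. The *sharpness* $\tau>0$ measures the effect of investment relative to evaluation noise. The parameter $\epsilon$ bounds comparative advantage, and $\epsilon=0$ gives identical developers.

We describe a model by its effective investment per unit of weight, $z_k=x_k/(a_{i,k}w_k)$. Its total effective investment is $s(\mathbf z)=\sum_kw_kz_k$.

**Measuring convergence.** The *field* $\nu$ of an equilibrium is the law of $\mathbf z$ for a uniformly chosen developer. A model's category win rates and overall win rate against the field are

$$
R_k(z_k)=\int\sigma\big(\tau f_k(w_kz_k)-\tau f_k(w_ky_k)\big)\,d\nu(\mathbf y),
\qquad W(\mathbf z)=\sum_kw_kR_k(z_k).
$$

Both have mean $1/2$ under $\nu$. We measure differences in performance and in profile by

$$
V=\mathbb E_\nu\big(W-\tfrac12\big)^2,\qquad D=\mathbb E_\nu\sum_kw_k(R_k-W)^2 .
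$$

We call $V\to0$ *crowding* and $D\to0$ *monoculture*. The differences $R_k-W$ are the win-rate analogue of the residual profiles that Raman et al. estimate from data.

## 3 Existence and Uniqueness of Mixed Strategy Equilibrium

Investing more than $\bar s$ gives negative utility, so we can restrict developers to a compact set. A mixed equilibrium therefore exists (Glicksberg, 1952). We first ask whether it makes a definite prediction.

Call a game *regular* if each $F_i$ is differentiable with an invertible Jacobian on the open orthant, and every best response to a mixed profile invests a positive amount in each input. This allows spillovers across categories and imposes no concavity. For example, (1) is regular if $c'(0)$ is finite and each $f_k$ has a positive derivative that tends to infinity at zero.

For a finite signed measure $\eta$ on $\mathbb R$, let

$$\|\eta\|_\sigma^2=\iint\sigma'(t-t')\,d\eta(t)\,d\eta(t').$$

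This defines a norm because $\sigma'$ has the positive Fourier transform $\pi\xi/\sinh(\pi\xi)$.

**Theorem 1 (Uniqueness of Category Scores).** *Suppose the game is regular.*

*(a) If $F_i=F$ for all $i$, there are distributions $\mu_1,\dots,\mu_K$, independent of $N$, such that in every equilibrium every developer's capability in category $k$ has law $\mu_k$.*

*(b) For arbitrary $F_1,\dots,F_N$, let $\mu_k$ and $\tilde\mu_k$ be the laws of a uniformly chosen developer's capability in category $k$ under two equilibria. Then $\|\mu_k-\tilde\mu_k\|_\sigma\le(2N)^{-1/2}$.*

For identical developers, entry therefore does not change the distribution of scores in any category. The proof shows that an investment used in one equilibrium is also optimal in every other. The first-order conditions then force the norm of the difference to vanish (Appendix A).

Theorem 1 does not say whether a model that is strong in one category is also strong in the others. This dependence is what separates crowding from monoculture, and we study it next.

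## 4 When Do Crowding and Monoculture Arise?

We first give conditions that apply at every sharpness, and then characterize the sharp limit for general costs.

### 4.1 Convex Costs Induce Crowding

**Theorem 2 (Cost Curvature and Performance Gaps).** *Consider any equilibrium under (1), for any $N$ and $\tau$.*

*(a) Suppose $\epsilon=0$ and $c$ is strictly convex. Any two models $\mathbf z,\mathbf y$ in the support of the field satisfy*

$$|W(\mathbf z)-W(\mathbf y)|\le w_{\max},$$

*and neither is strictly better than the other in every category.*

*(b) Suppose $\epsilon=0$ and $c$ is strictly concave. Of any two models in the support, one is at least as good as the other in every category.*

*(c) Suppose $c$ is $\kappa$-strongly convex, and let $\delta=\max_{0\le s\le\bar s}\,[c((1+\epsilon)s)-c(s)]$. Then*

$$\mathbb E_\nu\big|W-\tfrac12\big|\le3w_{\max}+8\delta+3c'(\bar s)\sqrt{\delta/\kappa}.$$

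None of these bounds depends on the functions $f_k$. With $K$ equally weighted categories, part (a) places all win rates in an interval of length $1/K$. For a fixed cost and small $\epsilon$, part (c) gives an average gap of $O(w_{\max}+\sqrt\epsilon)$.

The proof exchanges some categories between two equilibrium models. The exchange preserves their combined win rate, so it cannot substantially reduce their combined cost (Appendix B).

### 4.2 Characterizing Equilibria for General Costs

An *optimal coupling at scale $M>0$* is a solution $\pi$ of the transport problem

$$
\min_\pi\ \mathbb E_\pi\, c\Big(\sum_kw_kz_k\Big)
\quad\text{subject to}\quad z_k\sim\mathrm{Unif}[0,M]\ \text{ for every }k. \tag{2}
$$

This is a linear program over joint distributions, and compactness guarantees a solution.

A *sharp sequence* is a sequence of equilibria under (1) with $\mathbf w$, $c$, and the $f_k$ fixed, $\tau\to\infty$, and $\epsilon\to0$. The number of developers may vary arbitrarily along the sequence.

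**Theorem 3 (Transport Formula).** *There is exactly one scale $M$ at which an optimal coupling satisfies*

$$M\,\mathbb E_\pi\,c'(s(\mathbf z))=1, \tag{3}$$

*and every optimal coupling at this scale satisfies (3). Along any sharp sequence, every weak limit point of the fields has the form*

$$d\nu(\mathbf z)=M\,c'(s(\mathbf z))\,d\pi(\mathbf z) \tag{4}$$

*for an optimal coupling $\pi$ at scale $M$. The distribution function $G_k$ of $z_k$ under (4) is continuous and does not depend on $\pi$, and $R_k\to G_k$ uniformly. In particular,*

$$V+D\to\tfrac1{12}. \tag{5}$$

Neither the production functions nor the number of developers enters the solution. By (5), crowding and monoculture cannot both occur in the limit. Any reduction in performance differences is matched by an increase in profile differences.

To see why uniform distributions appear, consider a developer who slightly raises $z_k$. Its gain is proportional to the density of rivals at $z_k$, so this density must equal its marginal cost $c'(s)$. Marginal cost is the same in every category. Dividing the field by $c'(s)$ therefore flattens all $K$ marginals at once, and the best-response inequality becomes a dual certificate for (2). The full proof is in Appendix C.

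### 4.3 Costs and Weights Decide Which Form of Convergence Occurs

**Corollary 1 (Monoculture and Crowding).** *Consider any sharp sequence.*

*(a) Monoculture occurs only if $c$ is concave on $[0,\bar s]$. It occurs whenever $c$ is strictly concave there.*

*(b) Crowding occurs only if $w_{\max}\le1/2$ and some $s^*>0$ satisfies $2s^*c'(s^*)=1$ and*

$$c(s)\ge c(s^*)+c'(s^*)(s-s^*)\qquad\text{for all }s\in[0,2s^*]. \tag{6}$$

*It occurs whenever these conditions hold and (6) is strict for $s\neq s^*$.*

*(c) If $c$ is strictly convex, then $V\to\frac1{12}\big(\max\{2w_{\max}-1,0\}\big)^2$.*

Under monoculture, every model splits its investment in proportion to $\mathbf w$, and models differ only in scale. Under crowding, every model invests the same total $s^*$, while investment in category $k$ is uniform on $[0,2w_ks^*]$. When all $f_k$ are the same power function, our notion of monoculture agrees in the limit with the cosine notion of Raman et al. (Appendix D).

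General costs also let us include an input, such as pretraining, that helps in every category.

**Example 1 (A general-purpose input).** Suppose an additional input $x_0$ makes capability $k$ equal to $\tau f_k(x_0^\beta x_k)$, and the cost is $(x_0+\sum_kx_k)^q$, with $\beta,q>0$. Reaching a total effective investment $s=\sum_kx_0^\beta x_k$ costs

$$\min_{x_0>0}\,(x_0+sx_0^{-\beta})^q\ \propto\ s^{q/(1+\beta)}.$$

The game thus reduces to (1) with a power cost. In the sharp limit, we obtain monoculture if $\beta>q-1$. We obtain crowding if $\beta<q-1$ and $w_{\max}\le1/2$.

Costs may also show economies of scale at small budgets and capacity limits at large ones. The two patterns can then occupy different parts of the leaderboard.

**Corollary 2 (A Crowded Frontier with Distinct Strengths).** *Suppose $w_{\max}\le1/2$. Let $c$ be strictly concave on $[0,s_0]$ and strictly convex on $[s_0,\infty)$, where $0<s_0<\bar s$. There is $p\in(0,1]$ such that every limit of a sharp sequence has the following form.*

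- *A fraction $p$ of models tie for first with overall win rate $1-p/2$. Among them, each category win rate is uniform on $[1-p,1]$.*
- *Each remaining model has the same win rate in all categories, and this rate is at most $1-p$.*

**Example 2.** Let $w_{\max}\le1/2$ and $c(s)=(s^3-9s^2+32s)/72$. The difference between $c$ and its tangent at $s=4$ is $(s-1)(s-4)^2/72$. The construction in Appendix D gives $M=7$ and $p=2/3$. Two thirds of the models invest exactly $4$ and tie at win rate $2/3$, with category win rates ranging from $1/3$ to $1$. The remaining third invest at most $1$ and do not specialize.

## 5 Competition among Unequal Developers

We next allow differences among developers that persist in the limit. Production follows (1) with $\epsilon=0$, but each developer has one of finitely many types $j$, with an arbitrary cost function $c_j$.

**Theorem 4 (Transport Formula with Unequal Costs).** *Consider any sequence of equilibria with $\tau\to\infty$ and $N\to\infty$, in which the share of type $j$ tends to $\alpha_j>0$. The marginals of the field converge, and the average utility of type $j$ converges to a number $v_j$. These limits depend only on the weights, costs, and shares.*

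*There is a scale $M$ such that every limit point of the law of $(j,\mathbf z)$ equals $Mc_j'(s(\mathbf z))\,d\pi(j,\mathbf z)$, where the law of $\mathbf z$ under $\pi$ solves (2) for the cost*

$$\hat c(s)=\min_j\,\{c_j(s)+v_j\}.$$

A heterogeneous population thus behaves like a homogeneous one that faces the lower envelope of its shifted costs. The shifts $v_j$ are determined in equilibrium, and in some cases the solution is explicit.

**Example 3 (Win rates proportional to efficiency).** Take $K\ge3$ equal weights and costs $c_j(s)=s^2/(2b_j)$. Suppose each efficiency $b_j$ lies within 50% of the mean $\bar b=\sum_j\alpha_jb_j$. In the limit, every model of type $j$ has overall win rate $b_j/(2\bar b)$ (Appendix D). A developer that is 10% more efficient than average wins 55% of its comparisons, even though each comparison is decisive.

## 6 Discussion

**Differentiation without comparative advantage.** Distinct strengths need not reveal distinct technologies. In the sharp limit, identical developers with strictly convex costs and $w_{\max}\le1/2$ reach the largest profile variation that (5) allows. Their overall performance converges for the same reason that their profiles differ: convex costs lead each developer to pay for strength in one category with weakness in another.

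**What can evaluators control?** Category weights affect whether the overall ranking separates models at all. With a shared technology, strictly convex costs, and sharp comparisons, it does so exactly when one category has more than half of the weight. On a balanced leaderboard, a tie in the overall column can therefore hide large differences that matter to users with specific tasks.

**Limitations.** Theorems 3 and 4 are limit results, and we give no rate of convergence. Sharp comparisons are more plausible for narrow task types than for broad categories, and we have not tested the predictions on data. When (2) has several solutions, we do not determine which one noise selects. Our win rates are expectations against the field, so a leaderboard with few entrants will show additional sampling variation. Finally, the model is static, and the transport formula does not cover arbitrary spillovers or category-specific advantages that persist in the limit.

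## 7 Related Work

**Leaderboards.** Raman et al. (2026) introduce the game, characterize its pure equilibria under a curvature condition, and show that these can fail to exist. Chen et al. (2026) study strategic post-training, and Haupt et al. (2026) study the choice of benchmark weights. We keep the evaluation fixed and determine the joint distribution of capabilities that it induces.

**Contest Theory.** The constant-sum couplings that arise under crowding are classical Blotto strategies (Gross and Wagner, 1950; Laslier, 2002). Kvasov (2007) adds linear costs to budget constraints. Perchet et al. (2022) use multi-marginal couplings to fit given equilibrium marginals to a fixed budget. In our setting, both the budget distribution and the marginals are unknown, and reweighting by marginal cost removes these unknowns up to a single scale.

Closest to our treatment of general costs is Kim et al. (2023). Their contestants pay for mean output and may add any unbiased noise, and equilibrium is described through a concave virtual cost. That model resembles ours with infinitely many categories and no evaluation noise. The function $\Gamma$ in our proof of Corollary 2 is a virtual cost of this kind. Theorem 3 applies to every finite weight vector, where the feasible risks can be more restricted.

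**Uniqueness in Noisy Contests.** Ewerhart and Sun (2018) and Ewerhart (2025) prove uniqueness for the two-player Hirshleifer and Tullock contests. Kuang and Lu (2026) give a Fourier version of the latter argument for multi-battle contests that reduce to a scalar effort. Theorem 1 applies this positive-definiteness idea to multidimensional production. It handles many players through the zero-sum polymatrix structure studied by Cai et al. (2016).

**Competition and Monoculture.** Kleinberg and Raghavan (2021) study the welfare effects of monoculture. Jagadeesan et al. (2023) show that production costs govern specialization among content creators. Donahue and Raghavan (2026) show that win rate can encourage homogenization, and Okawa (2026) studies diversity under repeated selection. Our results give conditions under which the same win-rate objective produces either monoculture or differentiation.

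## 8 Conclusion

We solved the sharp limit of leaderboard competition for developers who share a separable technology. Equilibrium investment is an optimal coupling of uniform distributions, reweighted by marginal cost. In this limit, total variation among models is fixed, and costs and weights divide it between performance levels and capability profiles. A crowded frontier with distinct strengths can therefore arise from competition among identical developers.

## A Proof of Theorem 1

Let $\rho_i$ be developer $i$'s mixed strategy. We use one observation in both parts. Suppose $\mathbf x$ is a best response for developer $i$, and a random rival's capability in category $k$ has law $\mu_k$. Since $\mathbf x$ is interior,

$$\nabla F_i(\mathbf x)^\top\mathbf p=c'(\|\mathbf x\|_1)\mathbf 1,\qquad p_k=w_k\,(\sigma'*\mu_k)(F_i(\mathbf x)_k).$$

The Jacobian is invertible, so $\mathbf x$ determines $\mathbf p$. If $\mathbf x$ is also a best response to laws $\tilde\mu_k$, then

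$$\big(\sigma'*(\mu_k-\tilde\mu_k)\big)(F_i(\mathbf x)_k)=0\quad\text{for every }k. \tag{7}$$

**Part (a).** Define

$$A(\mathbf x,\mathbf y)=\sum_kw_k\sigma\big(F(\mathbf x)_k-F(\mathbf y)_k\big)-\tfrac12-c(\|\mathbf x\|_1)+c(\|\mathbf y\|_1),$$

and extend it bilinearly to mixed strategies. It is antisymmetric. Call $\rho$ *unbeatable* if $A(\mathbf x,\rho)\le0$ for all $\mathbf x$.

Let $\rho_{-i}$ be the average of the other developers' strategies. In equilibrium,

$$A(\rho_i,\rho_{-i})=\max_{\mathbf x}A(\mathbf x,\rho_{-i})\ge A(\rho_{-i},\rho_{-i})=0.$$

The left sides sum to zero by antisymmetry. Hence every $\rho_{-i}$ is unbeatable.

If $\rho$ and $\tilde\rho$ are unbeatable, antisymmetry gives $A(\rho,\tilde\rho)=0$. Both are therefore concentrated on investments that are best responses to both. Integrating (7) against $\rho-\tilde\rho$ gives $\|\mu_k-\tilde\mu_k\|_\sigma^2=0$.

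All unbeatable strategies thus induce the same laws $\mu_k$, and this class of strategies does not depend on $N$. Finally, $\rho_i=\sum_{i'}\rho_{-i'}-(N-1)\rho_{-i}$, so $\rho_i$ induces these laws too.

**Part (b).** Take two equilibria, and let $\eta_{i,k}$ be the difference between their laws of $F_i(\mathbf x_i)_k$. In each equilibrium, consider developer $i$'s loss from switching to its strategy in the other. Both losses are nonnegative. Costs cancel from their sum, which equals

$$\frac1{N-1}\sum_{i'\ne i}\sum_kw_k\iint\sigma(t-t')\,d\eta_{i,k}(t)\,d\eta_{i',k}(t').$$

Each $\eta_{i,k}$ has total mass zero and $\sigma-\frac12$ is odd, so these expressions sum to zero over $i$. All the losses therefore vanish, and both of developer $i$'s strategies are best responses in both equilibria.

By (7), $\eta_{i,k}$ is orthogonal to $\sum_{i'\ne i}\eta_{i',k}$ in the inner product of $\|\cdot\|_\sigma$. Since $0\le\sigma'\le1/4$, we also have $\|\eta_{i,k}\|_\sigma^2\le1/2$. Thus

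$$\Big\|\sum_i\eta_{i,k}\Big\|_\sigma^2=\sum_i\|\eta_{i,k}\|_\sigma^2\le\frac N2 .$$

Dividing by $N^2$ proves the claim. ∎

## B Proof of Theorem 2

The following lemma applies to any cost function, with $\delta$ defined as in Theorem 2(c).

**Lemma 1 (The Field Nearly Best Responds to Itself).** *In any equilibrium under (1), every $\mathbf z\ge0$ satisfies*

$$W(\mathbf z)-c(s(\mathbf z))\le\tfrac12-\mathbb E_\nu c(s)+\delta. \tag{8}$$

*Proof.* Let $W_i(\mathbf z)$ be the expected win rate of $\mathbf z$ against developer $i$'s rivals, and let $\mathbf z_i$ be developer $i$'s random model. The cost of $\mathbf z$ to developer $i$ lies between $c(s(\mathbf z))$ and $c((1+\epsilon)s(\mathbf z))$. When $s(\mathbf z)\le\bar s$, the equilibrium condition therefore gives

$$W_i(\mathbf z)-c(s(\mathbf z))-\delta\le\mathbb E\,W_i(\mathbf z_i)-\mathbb E\,c(s(\mathbf z_i)).$$

The average of $W_i$ over $i$ is $W$, and the average of $\mathbb E\,W_i(\mathbf z_i)$ is $1/2$. Averaging gives (8). When $s(\mathbf z)>\bar s$, the left side of (8) is negative, while the case $\mathbf z=0$ shows that the right side is nonnegative. ∎

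Let $r(\mathbf z)\ge0$ be the slack in (8), so that $\mathbb E_\nu r=\delta$. If $\epsilon=0$, continuity gives $r=0$ on the support of $\nu$.

Take $\mathbf z,\mathbf y$ in the support, with totals $s_z\ge s_y$. Write

$$d=s_z-s_y,\qquad t_k=w_k(z_k-y_k),\qquad e=r(\mathbf z)+r(\mathbf y).$$

Exchange a set of coordinates between the two models, and let $t$ be the sum of $t_k$ over this set. The sum of their win rates is unchanged, and both new slacks are nonnegative. Hence

$$c(s_z)+c(s_y)-c(s_z-t)-c(s_y+t)\le e. \tag{9}$$

Replacing only $z_k$ by $y_k$ lowers $W(\mathbf z)$ by at most $w_k$, so

$$c(s_z)-c(s_z-t_k)\le w_k+e. \tag{10}$$

The definition of $r$ also gives $|W(\mathbf z)-W(\mathbf y)|\le c(s_z)-c(s_y)+e$.

**Part (a).** Here $e=0$, and both claims are immediate if $d=0$. Otherwise, some $t_k$ is positive. Strict convexity and (9) rule out $0<t_k<d$, so $t_k\ge d$. By (10), $c(s_z)-c(s_y)\le w_k$. If $\mathbf z$ were strictly better in every category, every $t_k$ would lie in $(0,d)$, which we have ruled out.

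**Part (b).** Again $e=0$. If some $t_k<0$, strict concavity makes the left side of (9) positive at $t=t_k$. Hence $\mathbf z\ge\mathbf y$.

**Part (c).** If some $t_k\ge d/3$, convexity and (10) give

$$c(s_z)-c(s_y)\le3\big[c(s_z)-c(s_z-d/3)\big]\le3w_{\max}+3e.$$

Otherwise, adding the positive $t_k$ one at a time produces a sum $t\in[d/3,2d/3]$. The left side of (9) is then at least $\kappa t(d-t)\ge2\kappa d^2/9$. Also, $c(s_z)-c(s_y)\le c'(\bar s)d$. In either case,

$$|W(\mathbf z)-W(\mathbf y)|\le3w_{\max}+4e+3c'(\bar s)\sqrt{e/(2\kappa)}.$$

Draw the two models independently from $\nu$. Since $\mathbb Ee=2\delta$ and $\mathbb E_\nu W=1/2$, Jensen's inequality gives the result. ∎

## C Proofs of Theorems 3 and 4

We treat both theorems together, regarding Theorem 3 as the case of a single type. A *sharp equilibrium* is a law $\nu$ of $(j,\mathbf z)$, with type shares $\alpha_j$, that has two properties. First, each $z_k$ is atomless, with distribution function $G_k$. Second, almost surely $\mathbf z$ maximizes

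$$\sum_kw_kG_k(z_k)-c_j(s(\mathbf z)) \tag{11}$$

over $\mathbb R_+^K$. Let $v_j$ be the maximum value. The support of $\nu$ is compact, and by continuity each of its points is a maximizer.

### C.1 Passing to the Limit

**Lemma 2.** *In the settings of Theorems 3 and 4, every weak limit point of the fields is a sharp equilibrium. Along the corresponding subsequence, $R_k\to G_k$ uniformly. In Theorem 4, the average utility of type $j$ tends to $v_j$ along this subsequence.*

*Proof.* Index the subsequence by $n$. There are bounded numbers $v_{j,n}$ such that, for all $j$ and $\mathbf z$,

$$W_n(\mathbf z)-c_j(s(\mathbf z))\le v_{j,n}+o(1),\qquad\sum_j\alpha_{j,n}v_{j,n}=\tfrac12-\mathbb E_{\nu_n}c_j(s). \tag{12}$$

For Theorem 3, this is Lemma 1, since $\delta\to0$. For Theorem 4, take $v_{j,n}$ to be the average utility of type $j$ and use $|W_i-W|\le1/N$. Passing to a further subsequence, suppose that $v_{j,n}\to\tilde v_j$.

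Let $G_k$ be the right-continuous distribution function of $z_k$ under the limit $\nu$. Since $f_k$ is strictly increasing and $\tau\to\infty$, we have $R_{k,n}(t)\to G_k(t)$ whenever $t$ is not an atom. Taking limits in (12) and then using right-continuity gives

$$\sum_kw_kG_k(z_k)-c_j(s(\mathbf z))\le\tilde v_j\quad\text{for all }j\text{ and }\mathbf z\geq0. \tag{13}$$

All fields lie in a common compact set, so $\sum_j\alpha_j\tilde v_j=\frac12-\mathbb E_\nu c_j(s)$. Integrating (13) against $\nu$ yields $\sum_kw_k\mathbb E_\nu G_k(z_k)\le1/2$. On the other hand,

$$\mathbb E_\nu G_k(z_k)=\tfrac12+\tfrac12\sum_t\nu(z_k=t)^2.$$

There are therefore no atoms, and (13) holds with equality almost surely. Thus $\nu$ is a sharp equilibrium and $\tilde v_j=v_j$. Finally, the functions $R_{k,n}$ are monotone, take values in $[0,1]$, and converge pointwise to a continuous distribution function. The convergence is therefore uniform. ∎

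### C.2 From Equilibrium to Transport

**Lemma 3.** *In a sharp equilibrium, the $G_k$ are absolutely continuous, and their densities are positive almost everywhere on a common support $[0,M]$. Almost surely,*

$$G_k'(z_k)=c_j'(s(\mathbf z))\quad\text{for every }k. \tag{14}$$

*The measure $d\pi=d\nu/(Mc_j'(s))$ is a probability measure, and its $\mathbf z$-marginal solves (2) for the cost $\hat c=\min_j(c_j+v_j)$.*

*Proof.* Let $t$ lie in the support of $z_k$. By compactness, some support point $(j,\mathbf z)$ has $z_k=t$. Write $s=s(\mathbf z)$. Changing only this coordinate to $u\ge0$ cannot improve (11), so

$$w_k\big(G_k(u)-G_k(t)\big)\le c_j\big(s+w_k(u-t)\big)-c_j(s). \tag{15}$$

For $u<t$, this gives $G_k(u)<G_k(t)$. No support point can therefore be the upper end of an interval in $\mathbb R_+$ on which $G_k$ is constant. It follows that the support is an interval $[0,M_k]$.

Fix $t_0>0$. If $t\ge t_0$, then $s\ge w_kt_0$, so (15) with $u>t$ shows that $G_k$ is Lipschitz on $[t_0,M_k]$. Since $G_k$ is also continuous and monotone, it is absolutely continuous on $[0,M_k]$. At each point $t\in(0,M_k)$ of differentiability, (15) gives $G_k'(t)=c_j'(s)>0$ for every support point with $z_k=t$. This proves (14).

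For a Borel set $B\subseteq[0,M_k]$, we now have

$$\mathbb E_\nu\frac{\mathbf 1\{z_k\in B\}}{c_j'(s)}=\int_B\frac{G_k'(t)}{G_k'(t)}\,dt=|B|.$$

Taking $B=[0,M_k]$ gives $M_k=\mathbb E_\nu[1/c_j'(s)]$, which does not depend on $k$. Call this number $M$. The same identity shows that $\pi$ is a probability measure under which each $z_k$ is uniform on $[0,M]$.

Finally, $\sum_kw_kG_k(z_k)\le\hat c(s(\mathbf z))$ everywhere, with equality $\pi$-almost surely. The left side has the same expectation under every feasible coupling, so $\pi$ is optimal. ∎

**Lemma 4.** *All sharp equilibria have the same $G_k$, and hence the same $M$ and $v_j$.*

*Proof.* Let $\nu$ and $\tilde\nu$ be sharp equilibria, with distribution functions $G_k$ and $\tilde G_k$. Since their type shares agree,

$$\sum_kw_k\,\mathbb E_{\tilde\nu}G_k(z_k)-\mathbb E_{\tilde\nu}c_j(s)\le\sum_j\alpha_jv_j=\tfrac12-\mathbb E_\nu c_j(s).$$

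The same inequality holds with the roles reversed. Because $\mathbb E_{\tilde\nu}G_k(z_k)+\mathbb E_\nu\tilde G_k(z_k)=1$, the two inequalities add to an equality. Hence $\tilde\nu$-almost every point maximizes (11) for $G$.

Under $\tilde\nu$, the coordinate $z_k$ has a density. Almost surely it is therefore positive and a point of differentiability of $G_k$. The first-order condition and (14) give

$$G_k'(z_k)=c_j'(s)=\tilde G_k'(z_k)\qquad\tilde\nu\text{-almost surely}.$$

The two densities thus agree almost everywhere on the support of $\tilde G_k$. Both integrate to one, so $G_k=\tilde G_k$. ∎

Lemmas 2–4 and compactness prove Theorem 4.

### C.3 From Transport to Equilibrium

**Lemma 5.** *Suppose there is a single type, and fix any $M>0$. The quantity $M\mathbb E_\pi c'(s)$ is the same for all optimal couplings $\pi$ at scale $M$. If it equals one, then (4) is a sharp equilibrium whose marginals have support $[0,M]$.*

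*Proof.* We use Kantorovich duality for a continuous cost on a product of compact intervals (Kellerer, 1984; see also Pass, 2015). It provides continuous functions $\varphi_k$ on $[0,M]$ such that

$$\sum_kw_k\varphi_k(z_k)\le c(s(\mathbf z))\quad\text{on }[0,M]^K, \tag{16}$$

with equality almost surely under every optimal coupling. These functions can be chosen so that

$$w_k\varphi_k(t)=\min_{\mathbf z\in[0,M]^K:\,z_k=t}\Big[c(s(\mathbf z))-\sum_{l\ne k}w_l\varphi_l(z_l)\Big].$$

This expresses $\varphi_k$ as a minimum of increasing functions of $t$ that are uniformly Lipschitz on $[t_0,M]$ for each $t_0>0$. Together with continuity, this makes $\varphi_k$ nondecreasing and absolutely continuous.

Since $z_k$ is uniform, equality in (16) implies $\varphi_k'(z_k)=c'(s)$ almost surely under $\pi$. For $t\in[0,M]$, it follows that

$$M\,\mathbb E_\pi\big[c'(s)\mathbf 1\{z_k\le t\}\big]=\varphi_k(t)-\varphi_k(0).$$

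Taking $t=M$ proves the first claim.

If the common value is one, then (4) is a probability measure equivalent to $\pi$, with $G_k=\varphi_k-\varphi_k(0)$ on $[0,M]$. By (16), almost every point maximizes (11) over $[0,M]^K$. Raising a coordinate above $M$ adds cost and no wins, so these points are global maximizers. ∎

*Proof of Theorem 3.* Equilibria exist for every $\tau$, so compactness and Lemma 2 provide a sharp equilibrium. With a single type, $\hat c$ differs from $c$ by a constant. Lemma 3 therefore shows that every sharp equilibrium has the form (4), at a scale satisfying (3).

By Lemma 5, any scale satisfying (3) yields a sharp equilibrium, and all optimal couplings at that scale satisfy (3). Lemma 4 then shows that the scale and the $G_k$ are unique. Lemma 2 gives the claims about limits.

Finally, $V+D=\sum_kw_k\mathbb E_\nu(R_k-\frac12)^2$. In the limit, each $G_k(z_k)$ is uniform on $[0,1]$, which gives (5). ∎

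## D Proofs of the Corollaries and Example 3

By compactness and the uniform convergence of $R_k$, it suffices to prove each statement for sharp equilibria, where $R_k=G_k$. With a single type, $W=v+c(s)$ almost surely. The measures $\nu$ and $\pi$ have the same null sets.

We use the following classical construction (Gross and Wagner, 1950; Laslier, 2002). If $w_{\max}\le1/2$, the weights are the side lengths of a possibly degenerate polygon. There are then unit vectors $\mathbf e_k\in\mathbb R^3$ with $\sum_kw_k\mathbf e_k=0$. If $\boldsymbol\xi$ is uniform on the unit sphere, each $\langle\boldsymbol\xi,\mathbf e_k\rangle$ is uniform on $[-1,1]$, and their weighted sum is zero. Rescaling gives a *constant-sum coupling* of uniform distributions on any interval.

### D.1 Proof of Corollary 1

**Part (a).** If $D=0$, the values $G_k(z_k)$ coincide, so each coordinate is an increasing function of $z_1$. All coordinates are uniform on $[0,M]$ under $\pi$, so they are equal. By (14), $G_k=c$ on $[0,M]$. Hence $M=\bar s$ and $v=0$, and optimality in (11) gives

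$$\sum_kw_kc(z_k)\le c\Big(\sum_kw_kz_k\Big)\quad\text{on }[0,\bar s]^K.$$

Setting $z_2=\dots=z_K$ gives the concavity inequality with the fixed weight $w_1\in(0,1)$. For a continuous function, this implies concavity.

Conversely, suppose $c$ is strictly concave on $[0,\bar s]$. By Jensen's inequality, the diagonal coupling $z_1=\dots=z_K$ is the only optimal coupling at scale $\bar s$. It satisfies (3) because $c(\bar s)=1$. Hence $D=0$.

We have shown that $D=0$ exactly when $\pi$ is diagonal. If all $f_k$ are the same power function, two independent models have expected cosine similarity one exactly when $\mathbf z$ lies on a fixed ray. Since the marginals of $\pi$ are equal, that ray must be the diagonal. The two notions of monoculture therefore agree.

**Part (b).** If $V=0$, then $s$ equals a constant $s^*$. Its mean under $\pi$ is $M/2$, so $M=2s^*$, and (3) becomes $2s^*c'(s^*)=1$. By (14), $G_k(t)=c'(s^*)t$ on $[0,M]$. Optimality in (11) is then exactly (6). Moreover, $\sum_kw_k(z_k-s^*)=0$ implies $w_k|z_k-s^*|\le(1-w_k)s^*$. Since $z_k$ has support $[0,2s^*]$, this forces $w_k\le1/2$.

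Conversely, suppose the conditions hold with strict inequality, and take $M=2s^*$. By (6), every feasible coupling costs at least $c(s^*)$, with equality exactly when $s=s^*$ almost surely. The constant-sum coupling attains this bound and satisfies (3). Thus $s=s^*$ in every sharp equilibrium, and $V=0$.

**Part (c).** For strictly convex $c$, the function $2sc'(s)$ increases continuously from zero to infinity, so $s^*$ exists and (6) is strict away from $s^*$. Part (b) settles the case $w_{\max}\le1/2$.

Suppose instead that $w_1>1/2$. The function $h(z_1)=w_1z_1+(1-w_1)(M-z_1)$ is strictly increasing. By convexity,

$$c(s)\ge c(h(z_1))+c'(h(z_1))\sum_{k\ne1}w_k\big(z_k-(M-z_1)\big).$$

Since $c'\circ h$ is strictly increasing, the rearrangement inequality shows that the last term has nonnegative expectation under every feasible coupling. The expectation is zero only if $z_k=M-z_1$ for all $k\ne1$. This coupling attains the lower bound $\mathbb E\,c(h(z_1))$, so it is the unique optimum.

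Consequently, $R_k=1-R_1$ for $k\neq1$, and $W-\frac12=(2w_1-1)(R_1-\frac12)$. As $R_1$ is uniform, $V=(2w_1-1)^2/12$. ∎

### D.2 Proof of Corollary 2

First, $M>s_0$. Otherwise, the diagonal would be the only optimal coupling, and (3) would give $M=\bar s>s_0$.

For $a\in[0,s_0]$, let $\ell_a$ be the tangent to $c$ at $m=(a+M)/2$. The difference $\ell_a(a)-c(a)$ is continuous in $a$ and negative at $a=s_0$. Choose $a=0$ if the difference is nonpositive there. Otherwise, choose $a\in(0,s_0)$ at which it vanishes.

In both cases $m>s_0$, because a tangent at $m\le s_0$ would lie strictly above $c$ at $a<m$. Strict convexity gives $\ell_a<c$ on $[s_0,M]\setminus\{m\}$. Concavity of $c-\ell_a$ on $[a,s_0]$ extends this inequality to $(a,s_0]$.

Define $\Gamma=c$ on $[0,a)$ and $\Gamma=\ell_a$ on $[a,M]$. If $a>0$, then $\Gamma$ is continuous and $c'(a)\ge c'(m)$, since $c\ge\ell_a$ to the right of $a$. Thus $\Gamma$ is concave in both cases, and

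$$c(s)\ge\Gamma(s)\ge\sum_kw_k\Gamma(z_k).$$

Equality throughout requires one of two configurations. Either all coordinates are equal and at most $a$, or all lie in $[a,M]$ and $s=m$. The diagonal coupling on $[0,a]$, combined with a constant-sum coupling on $[a,M]$, achieves equality almost surely. Every optimal coupling is therefore concentrated on these two configurations.

Under (4), the second configuration has probability $p=(M-a)c'(m)>0$. In each category it occupies the top $p$ of the distribution. Conditional on it, each $R_k$ is therefore uniform on $[1-p,1]$. The overall win rate is constant there, so it equals its conditional mean $1-p/2$. In the first configuration, all category win rates coincide and are at most $1-p$. ∎

### D.3 Verification of Example 3

We use the following theorem of Mao et al. (2019). For $K\ge3$, a distribution is the law of the average of $K$ standard uniform variables under some coupling if and only if it is smaller than $\mathrm{Unif}[0,1]$ in convex order.

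Set $M=\sqrt{2\bar b}$ and $s_j=b_j/M$. The values $s_j/M=b_j/(2\bar b)$ lie in $[1/4,3/4]$ and have mean $1/2$. Their law is smaller in convex order than the equal mixture of $1/4$ and $3/4$, which is in turn smaller than $\mathrm{Unif}[0,1]$. There is therefore a law of $(j,\mathbf z)$ with type shares $\alpha_j$, coordinates uniform on $[0,M]$, and $s(\mathbf z)=s_j$.

For this law, $G_k(t)=\min\{t/M,1\}$. The objective (11) is at most $s/M-s^2/(2b_j)$, with equality on $[0,M]^K$, and this bound has the unique maximizer $s_j$. The law is thus a sharp equilibrium. By Lemma 4, every sharp equilibrium has these same $G_k$. In each of them, type $j$ chooses total investment $s_j$ and obtains win rate $s_j/M=b_j/(2\bar b)$. ∎
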